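\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Uad}{\mathcal{U}_{ad}}

\title{\bf A short proof of existence and optimality conditions for the control of cytotoxic and antiangiogenic therapies in a prostate cancer model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The combined action of cytotoxic and antiangiogenic drugs on a prostatic tumor can be described by three reaction-diffusion equations with two controls. For this model, Colli, Gomez, Lorenzo, Marinoschi, Reali, and Rocca proved that optimal controls exist and satisfy first order necessary conditions. Here, we give a short proof of both statements, including the solvability of the state and adjoint systems, from the $L^2$ theory of the heat equation. As in the original work, the controls obey box constraints, the targets are square integrable, the initial data are bounded, and the initial phase field lies between $0$ and $1$. One contraction argument provides the state, the adjoint state, and a comparison estimate. Existence and optimality conditions then both follow from this estimate. The proof uses no linearized system, no differentiability of the control-to-state map, and no passage to the limit in the nonlinear equations. It is valid on bounded Lipschitz domains of any dimension.
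\end{abstract}

\section{Introduction}

Drug therapies for advanced prostate cancer can attack the tumor cells directly or restrict the vascular supply that feeds them. Deciding how to combine these cytotoxic and antiangiogenic effects is a natural task for optimal control. Colli, Gomez, Lorenzo, Marinoschi, Reali, and Rocca included both effects in a phase-field model \cite{model} and studied the associated control problem in \cite{source}. Their main analytical result has two parts: an optimal therapy exists \cite[Theorem~3.3]{source}, and every optimal therapy satisfies first order conditions involving an adjoint system \cite[Theorem~4.4]{source}.

The proof in \cite{source} starts from the well-posedness theorem of \cite{model}, which rests on two nested fixed point arguments. A minimizer is obtained by taking limits in each nonlinear term. For the optimality conditions, the linearized system is solved in the strong sense, and a further energy estimate shows that the difference quotients of the state converge to its solution. This step uses the embedding $H^1\subset L^4$ and an appendix on measurable intermediate values. Finally, the adjoint system eliminates the linearized variables. Differentiating the solution map is also the route taken in other studies of this model \cite{BCFLR} and of related tumor models \cite{CCR,EK}.

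Here, we derive both parts from the single inequality
\begin{equation}\label{intro}
\|y_v-y_u\|_{C([0,T];L^2)}\le C\,\|\cL B_u(v-u)\|_{C([0,T];L^2)}.
\end{equation}
In it, $y_u$ is the state generated by the control $u$, $\cL$ is the solution operator of the heat equation, and $B_u$ is multiplication by a bounded matrix that does not depend on $v$. The inequality is the error bound of the contraction that constructs the state. Since $\cL$ is compact, it yields the existence of a minimizer. Since $\cL$ is bounded, it makes the Taylor remainder of the reaction term negligible in the weak topology of $L^2$. This suffices for the optimality conditions, because the remainder is only tested against one fixed function, the adjoint state. No result of \cite{model} or \cite{source} is used.

The individual devices are known. The exponentially weighted norm is due to Bielecki \cite{Bielecki}, and invariant rectangles are classical \cite{CCS}. Both that norm and a truncation of the phase-field equation appear in \cite{model}. Freezing the state in the control term to obtain weak-to-strong continuity is an idea used by Ball, Marsden, and Slemrod \cite{BMS}. Pairing the finite increment of the state with the adjoint is familiar from the control of ordinary differential equations \cite{Rozonoer}. The work closest to ours on this point is that of Ito, Kunisch, and Peichl \cite{IKP}, who compute shape derivatives from Lipschitz continuity of the state; see also \cite{LS}. A recent exact increment formula for semilinear evolution equations \cite{CPSA} concerns finitely many control channels and relies on differentiability of the flow. Our contribution is to reduce the analysis of the present problem to \eqref{intro} and to carry it out entirely in $L^2$.

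Section~\ref{sec:model} recalls the model and the control problem. Section~\ref{sec:exist} constructs the state and an optimal control. Section~\ref{sec:opt} establishes the optimality conditions, and Section~\ref{sec:concl} contains closing comments.

\section{Mathematical model}\label{sec:model}

\subsection{Prostate cancer model with two therapies}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded open set with Lipschitz boundary, let $T>0$, and put $Q_T=(0,T)\times\Omega$. The state $y=(\phi,\sigma,p)$ collects the tumor phase field, the nutrient concentration, and the tissue concentration of prostate specific antigen. The control $u=(U,S)$ collects the cytotoxic and antiangiogenic effects. After regrouping terms, the equations of \cite{source} in $Q_T$ are
\begin{align}
\phi_t-\lambda\Delta\phi&=-F'(\phi)+(m(\sigma)-U)h'(\phi),\label{s1}\\
\sigma_t-\eta\Delta\sigma&=(S_h-\gamma_h\sigma)(1-\phi)+(S_c-S-\gamma_c\sigma)\phi,\label{s2}\\
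p_t-D\Delta p&=\alpha_h(1-\phi)+\alpha_c\phi-\gamma_pp,\label{s3}
\end{align}
together with
\begin{equation}\label{s4}
\phi=\partial_\nu\sigma=\partial_\nu p=0\ \text{ on }(0,T)\times\partial\Omega,\qquad
y(0)=y_0:=(\phi_0,\sigma_0,p_0).
\end{equation}
The nonlinearities are $F(\phi)=M\phi^2(1-\phi)^2$ and $h(\phi)=M\phi^2(3-2\phi)$, while $m$ is a shifted and rescaled arctangent. We only need that $m\in C^2(\R)$, with $m$ and $m'$ bounded. All of $M,\lambda,\eta,D,S_h,S_c,\gamma_h,\gamma_c,\gamma_p,\alpha_h,\alpha_c$ are positive constants. We abbreviate $S_{ch}=S_c-S_h$, $\gamma_{ch}=\gamma_c-\gamma_h$, and $\alpha_{ch}=\alpha_c-\alpha_h$.

We write $f(y,u)\in\R^3$ for the vector of right-hand sides of \eqref{s1}--\eqref{s3}. The function $f$ is of class $C^2$ on $\R^3\times\R^2$ and is affine in $u$.

\subsection{Optimal control problem}

Given $U_{\max},S_{\max}>0$, let $\Uad=K_1\times K_2$, where
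\[
K_1=\{U\in L^2(Q_T);\ 0\le U\le U_{\max}\text{ a.e.}\},\qquad
K_2=\{S\in L^2(Q_T);\ 0\le S\le S_{\max}\text{ a.e.}\}.
\]
The problem is to
\begin{equation*}
\text{minimize } J(u) \text{ over } u\in\Uad, \text{ subject to \eqref{s1}--\eqref{s4}},\tag{$P$}
\end{equation*}
where, for constants $k_1,\dots,k_7\ge0$ and with $s^+=\max\{s,0\}$,
\begin{align}
J(u)={}&\frac{k_1}{2}\int_{Q_T}(\phi-\phi_Q)^2\,dxdt+\frac{k_2}{2}\int_\Omega(\phi(T)-\phi_\Omega)^2\,dx+k_3\int_\Omega\phi(T)\,dx\notag\\
&+\frac{k_4}{2}\int_0^T\Big[\Big(\int_\Omega p\,dx-p_\Omega\Big)^+\Big]^2dt+k_5\int_\Omega p(T)\,dx\notag\\
&+\frac{k_6}{2}\int_{Q_T}U^2\,dxdt+\frac{k_7}{2}\int_{Q_T}S^2\,dxdt.\label{J}
\end{align}

\section{Existence results}\label{sec:exist}

We work with the spaces
\begin{gather*}
H=L^2(\Omega)^3,\qquad V=H_0^1(\Omega)\times H^1(\Omega)\times H^1(\Omega),\\
E=C([0,T];H),\qquad X=W^{1,2}(0,T;V')\cap L^2(0,T;V),
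\end{gather*}
where $V\subset H\subset V'$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the norms of $L^1(Q_T)$ and $L^2(Q_T)$, for scalar or vector functions. The diffusion terms and boundary conditions define the symmetric nonnegative operator $\cA:V\to V'$,
\[
\langle\cA y,\psi\rangle=\int_\Omega(\lambda\nabla y_1\cdot\nabla\psi_1+\eta\nabla y_2\cdot\nabla\psi_2+D\nabla y_3\cdot\nabla\psi_3)\,dx.
\]
Constants $C$ may depend on the data, but not on the admissible controls.

\medskip\noindent\textbf{Hypotheses.} Throughout the paper we assume
\begin{equation}\label{hyp}
\begin{gathered}
\phi_0,\sigma_0,p_0\in L^\infty(\Omega),\qquad 0\le\phi_0\le1\ \text{ a.e. in }\Omega,\\
\phi_Q\in L^2(Q_T),\qquad \phi_\Omega\in L^2(\Omega),\qquad p_\Omega\in L^2(0,T).
\end{gathered}
\end{equation}
These conditions are contained in those of \cite[Theorem~3.3]{source}, and the resulting boundedness of the state is also used in \cite[Section~4]{source}. The further restrictions $\sigma_0,p_0\ge0$ and $S_{\max}\le S_c$ made there will not be needed. Our notion of solution is that of \cite[Definition~3.1]{source}, in vector form.

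\begin{definition}\label{def}
A solution to \eqref{s1}--\eqref{s4} is a function $y=(\phi,\sigma,p)\in X$ with $\phi\in L^\infty(Q_T)$ such that $y_t+\cA y=f(y,u)$ in $L^2(0,T;V')$ and $y(0)=y_0$.
\end{definition}

We rely on three textbook facts about $X$ and the uncoupled heat equations
\begin{equation}\label{heat}
y_t+\cA y=g\in L^2(Q_T)^3,\qquad y(0)=a\in H.
\end{equation}
\begin{itemize}
\item[(F1)] Problem \eqref{heat} has a unique solution $y\in X$, and $\|y\|_X\le C(\|a\|_H+\|g\|_2)$; see \cite[Ch.~XVIII]{DL}.
\item[(F2)] The space $X$ embeds continuously in $E$ and compactly in $L^2(Q_T)^3$. For $y,\zeta\in X$, the function $t\mapsto(y(t),\zeta(t))_H$ is absolutely continuous, with derivative $\langle y_t,\zeta\rangle+\langle\zeta_t,y\rangle$; see \cite[Ch.~XVIII]{DL} and \cite[p.~58]{Lions}.
\item[(F3)] (Weak maximum principle.) Let $y\in X$ solve \eqref{heat} and let $c\ge0$ be a constant. If $a_i\le c$ a.e.\ and $g_i\le0$ a.e.\ on $\{y_i>c\}$, then $y_i\le c$ a.e.\ in $Q_T$.
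\end{itemize}
For (F3), one tests the $i$th equation with $(y_i-c)^+$, which respects the Dirichlet condition because $c\ge0$. This gives $\frac12\int_\Omega[(y_i(t)-c)^+]^2\le\int_0^t\int_\Omega g_i(y_i-c)^+\le0$. The chain rule used here extends from $C^1([0,T];V)$ to $X$ by density; cf.\ \cite{Wachsmuth}.

Let $\cL g$ be the solution of \eqref{heat} with $a=0$. By (F2), $\frac{d}{dt}\|\cL g\|_H^2\le2\|g\|_H\|\cL g\|_H$, so that
\begin{equation}\label{Lbounds}
\|\cL g(t)\|_H\le\int_0^t\|g(s)\|_H\,ds,\qquad \|\cL g\|_E^2\le2\|g\|_2\|\cL g\|_2.
\end{equation}
(For the first bound, differentiate $(\varepsilon+\|\cL g\|_H^2)^{1/2}$ and let $\varepsilon\downarrow0$.) By (F1) and (F2), $\cL$ is compact on $L^2(Q_T)^3$. The second bound therefore shows that
\begin{equation}\label{Lcompact}
g_n\to0\text{ weakly in }L^2(Q_T)^3\quad\Longrightarrow\quad\|\cL g_n\|_E\to0.
\end{equation}

The next lemma will serve for both the state and the adjoint system.

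\begin{lemma}\label{lem}
Let $G:Q_T\times\R^3\to\R^3$ be measurable in $(t,x)$ and Lipschitz continuous in its last argument with a uniform constant $L>0$, and let $G(\cdot,\cdot,0)\in L^2(Q_T)^3$. For every $a\in H$ there is a unique $y\in X$ with
\[
y_t+\cA y=G(y),\qquad y(0)=a.
\]
If $\hat y\in X$ satisfies $\hat y_t+\cA\hat y=G(\hat y)+e$ and $\hat y(0)=a$, with a defect $e\in L^2(Q_T)^3$, then
\begin{equation}\label{defect}
\|\hat y-y\|_E\le2\exp(2LT)\,\|\cL e\|_E.
\end{equation}
\end{lemma}

\begin{proof}
Equip $E$ with the equivalent norm $\|y\|_*=\max_t\exp(-2Lt)\|y(t)\|_H$. For $y\in E$, let $\Phi(y)\in X$ solve \eqref{heat} with $g=G(y)$. By \eqref{Lbounds}, for all $y,\tilde y\in E$,
\[
\|(\Phi(y)-\Phi(\tilde y))(t)\|_H\le L\int_0^t\exp(2Ls)\,ds\;\|y-\tilde y\|_*\le\tfrac12\exp(2Lt)\|y-\tilde y\|_*.
\]
Thus $\Phi$ is a contraction with constant $\frac12$, and its fixed point $y$ is the unique solution. Since $\hat y=\Phi(\hat y)+\cL e$, we have $\|\hat y-y\|_*\le\frac12\|\hat y-y\|_*+\|\cL e\|_*$, which gives \eqref{defect}.
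\end{proof}

Let us introduce the box $R=[0,1]\times[-r,r]\times[-r,r]$, where
\[
r=\max\Big\{\|\sigma_0\|_{L^\infty(\Omega)},\ \|p_0\|_{L^\infty(\Omega)},\ \frac{S_h}{\gamma_h},\ \frac{S_c+S_{\max}}{\gamma_c},\ \frac{\alpha_h}{\gamma_p},\ \frac{\alpha_c}{\gamma_p}\Big\}.
\]

\begin{proposition}\label{state}
Assume \eqref{hyp}. For each $u\in\Uad$, system \eqref{s1}--\eqref{s4} has a unique solution $y_u=(\phi_u,\sigma_u,p_u)$, and $y_u\in R$ a.e.\ in $Q_T$. Setting $B_u\xi=-(h'(\phi_u)\xi_1,\ \phi_u\xi_2,\ 0)$, we have
\begin{equation}\label{key}
\|y_v-y_u\|_E\le C\|\cL B_u(v-u)\|_E\le C\|v-u\|_2\qquad\text{for all }u,v\in\Uad.
\end{equation}
\end{proposition}

\begin{proof}
For admissible control values, $f_i\le0$ on the face of $R$ where $y_i$ is largest, and $f_i\ge0$ on the opposite face. For $i=1$ this holds because $F'$ and $h'$ vanish at $0$ and $1$. For $i=2,3$ it can be read from \eqref{s2}--\eqref{s3}, using $0\le\phi\le1$ and the choice of $r$.

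Let $\Pi$ be the projection of $\R^3$ onto $R$, which truncates each coordinate. The function $G_u(y)=f(\Pi y,u)$ is bounded and Lipschitz continuous in $y$, uniformly for $u\in\Uad$. Lemma~\ref{lem} provides $y\in X$ with $y_t+\cA y=G_u(y)$ and $y(0)=y_0$. Wherever $y_i$ lies above or below the $i$th interval of $R$, the point $\Pi y$ lies on the corresponding face. Hence (F3), applied to $y$ and $-y$, shows that $y\in R$ a.e. So $\Pi y=y$, and $y_u:=y$ is a solution.

Let $\hat y$ be any solution in the sense of Definition~\ref{def}. Then $|f(\hat y,u)-f(y,u)|\le\hat C|\hat y-y|$ a.e., with $\hat C$ depending on the bound for $\hat\phi$. To see this, first replace $\phi$ by $\hat\phi$, which involves only bounded arguments, and then use that $f$ is globally Lipschitz in $(\sigma,p)$ for bounded $\phi$. The first bound in \eqref{Lbounds} and Gronwall's lemma give $\hat y=y$.

Finally, since $f$ is affine in the control,
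\[
(y_u)_t+\cA y_u=G_v(y_u)-B_u(v-u).
\]
Thus $y_u$ solves the equation defining $y_v$ with defect $-B_u(v-u)$. The two inequalities in \eqref{key} follow from \eqref{defect} and \eqref{Lbounds}.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~3.3]{source}}]\label{existence}
Assume \eqref{hyp}. Then $(P)$ has a solution $u^*\in\Uad$, whose state solves \eqref{s1}--\eqref{s4} in the sense of Definition~\ref{def}.
\end{theorem}

\begin{proof}
The set $\Uad$ is bounded, closed, and convex in $L^2(Q_T)^2$, so some minimizing sequence $u_n$ converges weakly to an element $u^*\in\Uad$. As $B_{u^*}$ is a fixed bounded matrix function, $B_{u^*}(u_n-u^*)\to0$ weakly in $L^2(Q_T)^3$. By \eqref{key} and \eqref{Lcompact}, $y_{u_n}\to y_{u^*}$ in $E$. The first five terms of \eqref{J} are continuous functions of $y\in E$, and the last two are weakly lower semicontinuous in $u$. Therefore $J(u^*)\le\liminf_nJ(u_n)=\inf_{\Uad}J$.
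\end{proof}

\section{Optimality conditions}\label{sec:opt}

Fix $u^*=(U^*,S^*)\in\Uad$, with state $y^*=(\phi^*,\sigma^*,p^*)$. The Jacobian matrix $\Lambda=\partial_yf(y^*,u^*)$ is
\[
\Lambda=\begin{pmatrix}
-F''(\phi^*)+(m(\sigma^*)-U^*)h''(\phi^*)&m'(\sigma^*)h'(\phi^*)&0\\
S_{ch}-S^*-\gamma_{ch}\sigma^*&-\gamma_h-\gamma_{ch}\phi^*&0\\
\alpha_{ch}&0&-\gamma_p
\end{pmatrix},
\]
and it is bounded because $y^*\in R$. Note also that $\partial_uf(y^*,u^*)=B_{u^*}$. Define $j\in L^2(Q_T)^3$ and $j_T\in H$ by
\[
j=\Big(k_1(\phi^*-\phi_Q),\ 0,\ k_4\Big(\int_\Omega p^*dx-p_\Omega\Big)^+\Big),\qquad
j_T=\big(k_2(\phi^*(T)-\phi_\Omega)+k_3,\ 0,\ k_5\big).
\]
The adjoint system for $\zeta=(w,z,q)$ is
\begin{equation}\label{adj}
-\zeta_t+\cA\zeta=\Lambda^{\top}\zeta+j,\qquad\zeta(T)=j_T.
\end{equation}
Written in components, it is exactly the adjoint system of \cite[Section~4]{source}, including the boundary conditions $w=\partial_\nu z=\partial_\nu q=0$. After reversing time, Lemma~\ref{lem} shows that it has a unique solution $\zeta\in X$.

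For a closed convex set $K\subset L^2(Q_T)$ and $b\in K$, we denote the normal cone by
\[
N_K(b)=\Big\{\chi\in L^2(Q_T);\ \int_{Q_T}\chi\,(b-\bar b)\,dxdt\ge0\ \text{ for all }\bar b\in K\Big\}.
\]

\begin{theorem}[{cf.\ \cite[Theorem~4.4]{source}}]\label{optimality}
Assume \eqref{hyp}. Let $u^*=(U^*,S^*)$ be any solution of $(P)$, and let $(w,z,q)\in X$ be the unique solution of \eqref{adj}. Then
\begin{equation}\label{oc}
h'(\phi^*)w\in k_6U^*+N_{K_1}(U^*),\qquad \phi^*z\in k_7S^*+N_{K_2}(S^*).
\end{equation}
\end{theorem}

\begin{proof}
Take $\bar u=(\bar U,\bar S)\in\Uad$ and set $\xi=\bar u-u^*$. For $0<\mu\le1$, the control $u^\mu=u^*+\mu\xi$ is admissible. Put $\delta^\mu=y_{u^\mu}-y^*$, so that $\|\delta^\mu\|_E\le C\mu$ by \eqref{key}. Since $s\mapsto s^2$ and $s\mapsto(s^+)^2$ have Lipschitz derivatives, expanding \eqref{J} gives
\begin{equation}\label{cost}
\begin{split}
J(u^\mu)-J(u^*)={}&(j_T,\delta^\mu(T))_H+\int_{Q_T}j\cdot\delta^\mu\,dxdt\\
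&+\mu\int_{Q_T}(k_6U^*\xi_1+k_7S^*\xi_2)\,dxdt+O(\mu^2).
\end{split}
\end{equation}
Subtracting the two state equations, we find
\begin{equation}\label{incr}
\delta^\mu_t+\cA\delta^\mu=\Lambda\delta^\mu+\mu B_{u^*}\xi+\rho^\mu,\qquad\delta^\mu(0)=0,
\end{equation}
where $\rho^\mu=f(y^*+\delta^\mu,u^*+\mu\xi)-f(y^*,u^*)-\Lambda\delta^\mu-\mu B_{u^*}\xi$ is the Taylor remainder of $f$. The first and second derivatives of $f$ are bounded on the compact convex set $R\times[0,U_{\max}]\times[0,S_{\max}]$. Hence, a.e.\ in $Q_T$,
\[
|\rho^\mu|\le C(|\delta^\mu|+\mu)\qquad\text{and}\qquad|\rho^\mu|\le C(|\delta^\mu|+\mu)^2.
\]
The first bound gives $\|\rho^\mu/\mu\|_2\le C$, and the second gives $\|\rho^\mu/\mu\|_1\le C\mu$. As bounded functions are dense in $L^2(Q_T)$, it follows that
\begin{equation}\label{weak}
\rho^\mu/\mu\to0\quad\text{weakly in }L^2(Q_T)^3\text{ as }\mu\downarrow0.
\end{equation}

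We now integrate $\frac{d}{dt}(\delta^\mu,\zeta)_H$ over $(0,T)$, using (F2), \eqref{adj}, and \eqref{incr}. The terms containing $\cA$ and $\Lambda$ cancel, leaving
\[
(j_T,\delta^\mu(T))_H+\int_{Q_T}j\cdot\delta^\mu\,dxdt=\int_{Q_T}(\mu B_{u^*}\xi+\rho^\mu)\cdot\zeta\,dxdt.
\]
Insert this identity in \eqref{cost} and divide by $\mu$. By \eqref{weak} and the optimality of $u^*$,
\begin{equation}\label{vi}
\begin{split}
0&\le\lim_{\mu\downarrow0}\frac{J(u^\mu)-J(u^*)}{\mu}\\
&=\int_{Q_T}\big\{(k_6U^*-h'(\phi^*)w)(\bar U-U^*)+(k_7S^*-\phi^*z)(\bar S-S^*)\big\}\,dxdt.
\end{split}
\end{equation}
The choices $\bar S=S^*$ and $\bar U=U^*$ give the first and second inclusion in \eqref{oc}, respectively.
\end{proof}

\begin{remark}
If $k_6,k_7>0$, then \eqref{oc} says that $U^*$ and $S^*$ are the $L^2$ projections of $h'(\phi^*)w/k_6$ onto $K_1$ and of $\phi^*z/k_7$ onto $K_2$. That is, a.e.\ in $Q_T$,
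\[
U^*=\min\{U_{\max},(h'(\phi^*)w)^+/k_6\},\qquad S^*=\min\{S_{\max},(\phi^*z)^+/k_7\}.
\]
\end{remark}

\begin{remark}
If $\sigma_0,p_0\ge0$ and $S_{\max}\le S_c$, the proof of Proposition~\ref{state} works with $R=[0,1]\times[0,r]\times[0,r]$. Both concentrations are then nonnegative, as in \cite{source}.
\end{remark}

\begin{remark}
The proofs of Theorem~\ref{existence} and of \eqref{vi} are unchanged if $\Uad$ is replaced by a nonempty convex subset that is closed in $L^2(Q_T)^2$. Choosing the controls that depend on time only, with weights $k_6/|\Omega|$ and $k_7/|\Omega|$, gives the variant in \cite[Remark~4.7]{source}. In that case \eqref{oc} holds in $L^2(0,T)$, with left-hand sides $\int_\Omega h'(\phi^*)w\,dx$ and $\int_\Omega\phi^*z\,dx$.
\end{remark}

\begin{remark}
The directional differentiability of the state \cite[Theorem~4.2]{source} was not needed, but it is a by-product. Let $Y\in X$ solve $Y_t+\cA Y=\Lambda Y+B_{u^*}\xi$ with $Y(0)=0$, as provided by Lemma~\ref{lem}. By \eqref{incr}, $\delta^\mu/\mu$ solves the same problem with defect $\rho^\mu/\mu$. Hence $\omega^\mu=\delta^\mu/\mu-Y$ tends to zero in $E$, by \eqref{defect}, \eqref{weak}, and \eqref{Lcompact}. Testing its equation with $\omega^\mu$ yields $\int_0^T\langle\cA\omega^\mu,\omega^\mu\rangle\,dt\le C\|\omega^\mu\|_2$, so the convergence also holds in $L^2(0,T;V)$.
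\end{remark}

\section{Conclusions}\label{sec:concl}

Under hypotheses \eqref{hyp}, we have recovered the existence theorem and the first order conditions of \cite{source} for all nonnegative weights $k_1,\dots,k_7$. Once the state is known to be unique, the argument uses three properties of the reaction term: it is of class $C^2$, it is affine in the controls, and it does not point out of a box containing the initial data. The embedding $H^1\subset L^4$ and the $H^2$ regularity theory play no role, which is why any dimension and any Lipschitz boundary are allowed.

\end{document}
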